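\documentclass{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Hh}{\mathbb H}
\newcommand{\Rn}{\mathbb R^n}

\begin{document}
\title{Null--Control and analytic wires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove that a self-adjoint parabolic equation with analytic time-independent coefficients, in a bounded analytic domain of $\R^{2d+1}$, is null-controllable at all times from a suitable analytic submanifold of dimension $d$ (an arc in $\R^3$), provided its eigenvalues satisfy a weak non-clustering condition. The condition holds for the Laplacian in a ball and, almost surely, after a random analytic perturbation of the potential. It cannot be dropped, and the dimension $d$ cannot be lowered. The cost at small times $T$ is at least $\exp(cT^{-2d-1})$, and this power of $T$ is optimal in a cube.
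\end{abstract}
\maketitle

\section{Introduction}\label{S:1}
Diffusion carries the effect of a source to every part of a body at once, so a parabolic evolution can be steered from very small regions. It is natural to ask how thin such a region can be if it must also be regular. For instance, can the temperature of a three-dimensional solid be brought to zero by heating and cooling one fixed analytic wire?

Let $\Omega\subset\Rn$ be a bounded connected open set and
\[
\triangle=\nabla\cdot\left(\mathbf A(x)\nabla\,\cdot\,\right)+V(x),
\]
with real coefficients and $\mathbf A$ symmetric and positive definite in $\overline\Omega$. We say that $(\Omega,\triangle)$ is \emph{analytic} when $\partial\Omega$ is real-analytic and $\mathbf A$, $V$ are real-analytic in $\overline\Omega$. The Dirichlet eigenvalues of $-\triangle$, repeated according to multiplicity, are $\lambda_1\le\lambda_2\le\dots$, and $\{e_j\}$ is a corresponding real orthonormal basis of $L^2(\Omega)$. An \emph{analytic $d$-cell} is a set $\Gamma=\gamma([1,2]^d)$, where $\gamma$ is a real-analytic embedding of a neighborhood of $[1,2]^d$ into $\Omega$. With $dS$ the surface measure on $\Gamma$, consider
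\begin{equation}\label{E:system}
\begin{cases}
\triangle u-\partial_tu=f(x,t)\,dS,\ &\text{in}\ \Omega\times(0,T),\\
u=0,\ &\text{on}\ \partial\Omega\times(0,T),\\
u(0)=u_0,\ &\text{in}\ \Omega,
\end{cases}
\end{equation}
whose solution is defined by its expansion in $\{e_j\}$. The \emph{cost} $C(T)\in(0,+\infty]$ is the least constant such that every $u_0\in L^2(\Omega)$ is driven to $u(T)=0$ by some $f$ with $\|f\|_{L^2(\Gamma\times(0,T))}\le C(T)\|u_0\|_{L^2(\Omega)}$. The system is null-controllable at time $T$ when $C(T)$ is finite. By duality, $C(T)$ is the best constant in
\begin{equation}\label{E:obs}
\|e^{T\triangle}\varphi\|_{L^2(\Omega)}\le C(T)\|e^{t\triangle}\varphi\|_{L^2(\Gamma\times(0,T))},
\end{equation}
where $\varphi$ ranges over the finite sums of eigenfunctions.

Null-controllability from open sets is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Apraiz and Escauriaza \cite{AE} replaced open sets by sets of positive measure, using Vessella's propagation of smallness for analytic functions \cite{Ve}; see also \cite{AEWZ}. Burq and Moyano \cite{BM} reached sets of Hausdorff dimension slightly below $n$, with Lipschitz coefficients. For the Laplacian, Green, Le Balc'h, Martin and Orsoni \cite{GLMO} reached all sets of dimension greater than $n-1$, and logarithmic refinements are in \cite{HWW,Xie}. Nodal sets show that $n-1$ is the limit for statements about \emph{all} sets of a given dimension.

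Well chosen sets can be smaller. Suitable points control an interval \cite{Do}, and suitable Cartesian products, some of them countable, control a cube \cite{GLMO}. The latter work asks whether curves can take the role of points in higher dimensions. Hypersurfaces have been used when they oscillate in time \cite{CZ} or carry two controls \cite{GL}. We know of no published result for a fixed analytic submanifold of codimension two or more.

A count of parameters shows that an analytic $d$-cell can control at all times only if $n\le 2d+1$ (Remark \ref{R:count}). Thus there is just one case in which the control region might have less than half the dimension of the body, namely $n=2d+1$. It includes the wire in $\R^3$, and it is the subject of this paper. The answer depends on the fine structure of the spectrum.

\begin{theorem}\label{T:1}
Let $n=2d+1\ge3$ and $(\Omega,\triangle)$ be analytic. Assume that for some $\e>0$,
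\begin{equation}\label{E:H}
\#\{j:\lambda\le\lambda_j\le\lambda+e^{-\lambda^{1/5}}\}=O(\lambda^{d-\e}),\ \text{as}\ \lambda\to+\infty.
\end{equation}
Then, every ball in $\Omega$ contains an analytic $d$-cell $\Gamma$ for which \eqref{E:system} is null-controllable at all positive times. Moreover, there are $N$ and $\alpha$ such that $C(T)\le \exp(NT^{-\alpha})$ for $0<T\le1$.
\end{theorem}

With $\e=0$, \eqref{E:H} is always true, even for intervals of length $\sqrt\lambda$ (Lemma \ref{L:2}). With some $\e>0$, it follows from any two-term Weyl law whose remainder gains a power. For the Laplacian in a ball, Guo \cite[Theorem 1.1]{Guo} proved a bound which implies $\#\{j:\lambda_j\le\mu^2\}=c_0\mu^n-c_1\mu^{n-1}+O(\mu^{n-4/3})$, so \eqref{E:H} holds with $\e=\frac16$. In particular, \emph{the heat equation in a ball of $\R^3$ is null-controllable at all times from an analytic arc}. The next result shows that \eqref{E:H} is typical for every $\Omega$ and $\mathbf A$.

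\begin{theorem}\label{T:2}
Let $n=2d+1\ge3$, $(\Omega,\triangle)$ be analytic and $\delta>0$. Replace $V$ by the analytic potential
\[
V_\xi=V+\delta\sum_{\eta\in\Z^n}e^{-|\eta|}\xi_\eta\,\phi_\eta,\qquad \phi_\eta(x)=\cos(\eta\cdot x)+\sin(\eta\cdot x),
\]
where the $\xi_\eta$ are independent and uniformly distributed in $[-1,1]$. Then, with probability one, \eqref{E:H} holds with $\e=\frac1{10}$, and Theorem \ref{T:1} applies.
\end{theorem}

The following bounds show how far Theorem \ref{T:1} can be improved.

\begin{theorem}\label{T:3}
Let $n=2d+1\ge3$. Assume that $(\Omega,\triangle)$ is analytic, or that $\triangle$ is the Laplacian in $\Omega=(0,\pi)^n$.
\begin{enumerate}
\item[(i)] For every analytic cell of dimension less than $d$, $C(T)=+\infty$ for all $T>0$.
\item[(ii)] For every analytic $d$-cell there is $N$ such that $C(T)\ge\exp(T^{-n}/N)$ for small $T$.
\item[(iii)] Suppose there are $c>0$ and arbitrarily large $\lambda$ such that $[\lambda,\lambda+e^{-c\lambda}]$ contains at least $c\lambda^d$ eigenvalues. Then, for every analytic $d$-cell, $C(T)=+\infty$ for small $T$. This occurs for an analytic operator in a ball.
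\item[(iv)] For the Laplacian in $(0,\pi)^n$ and each $\alpha>n$, there are an analytic $d$-cell and $N$ such that $C(T)\le\exp(NT^{-\alpha})$ for $0<T\le1$.
\end{enumerate}
\end{theorem}

So the optimal power of $1/T$ in the logarithm of the cost is $3$ for wires in a cube, while it is $1$ for open sets which are not dense. The cells in Theorem \ref{T:1} are specially constructed and depend on the operator. We do not determine the best $\alpha$ there, and we do not know whether the Laplacian satisfies \eqref{E:H} in every analytic domain.

The positive results rest on a propagation of smallness estimate, which says that one analytic cell can do the work of a whole sequence of them. We write $\Omega_\rho=\{z\in\C^n:\operatorname{dist}(z,\Omega)<\rho\}$. A family of maps $D:[-2,2]^d\to\Rn\cap\Omega_{\rho/2}$ is \emph{uniform} when its members have uniformly bounded holomorphic extensions to one complex neighborhood of $[-2,2]^d$. Its \emph{patches} are the sets $D([-1,1]^d)\cap\Omega$.

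\begin{theorem}\label{T:4}
Let $\Omega$ be a bounded Lipschitz domain, $1\le d<n$, $\rho>0$ and $\{D_\nu\}_{\nu\ge1}$ be a uniform family. Given a ball in $\Omega$, there are an analytic $d$-cell $\Gamma$ in that ball and a constant $N$ with the following property. For $\nu\ge3$ and $x\in D_\nu([-1,1]^d)$, there is $x'\in\Omega_\rho$ with $|x-x'|\le e^{-\log^3\nu}$ such that
\[
|f(x')|\le N\|f\|_{L^2(\Gamma)}^\theta M^{1-\theta},\qquad\theta=\nu^{-1/d}(\log\nu)^{-N},
\]
whenever $f$ is holomorphic and $|f|\le M$ in $\Omega_\rho$.
\end{theorem}

For sums of eigenfunctions with $\lambda_j\le\mu^2$ one has $M=e^{N\mu}$, so reading $p$ patches from $\Gamma$ costs about $\exp(\mu p^{1/d})$. The dissipation $e^{-T\mu^2}$ pays for this when $p\le\mu^{d-\beta}$, $\beta>0$. We show that this many random patches determine the combinations of $\mu^{2d-\e}$ eigenfunctions with nearby eigenvalues. We then use the time variable to filter an arbitrary solution down to one such combination. The filter depends on the solution, and this is why \eqref{E:H} is only needed for extremely short intervals.

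Several ideas come from earlier work. The use of analyticity follows \cite{AE}, and the passage from low frequencies to \eqref{E:obs} is Miller's form \cite{Mi} of the method in \cite{LR}. Lemma \ref{L:2} is a standard Rellich--Morawetz estimate (cf.\ \cite{PV}), and Lemma \ref{L:3} uses a theorem of Frank and Sabin \cite{FS}. The choice of the filter is in the spirit of the isolation lemma of \cite{MVV}. Lower bounds for polynomials on transcendental curves, and parameter counts like the one behind Theorem \ref{T:3}, appear in \cite{CP,Br}. The map built for Theorem \ref{T:4} is a quantitative relative of the holomorphic discs with dense image in \cite{FW}.

Section \ref{S:2} contains the proofs of Theorems \ref{T:1} and \ref{T:2}, and section \ref{S:3} that of Theorem \ref{T:3}. Theorem \ref{T:4} is proved in section \ref{S:4}, independently of the rest.

\section{Proof of Theorems \ref{T:1} and \ref{T:2}}\label{S:2}
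We first fix the setting. Here $n=2d+1\ge3$ and $(\Omega,\triangle)$ is analytic. Adding a constant to $V$ affects none of the statements, so we assume $\lambda_1\ge1$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $E_\mu$ is the complex span of the $e_j$ with $\lambda_j\le\mu^2$. By Weyl's law, $\dim E_\mu$ is comparable to $\mu^n$ for large $\mu$. The letter $N$ denotes large constants which may change from line to line. They do not depend on the frequency parameters or on the function being estimated.

As in \cite[\S2]{AE}, apply the analytic regularity estimates of \cite{MN} to $\sum a_je^{\sqrt{\lambda_j}\,y}e_j(x)$ in balls of radius $R$ centered in $\overline\Omega\times\{0\}$. They give $\rho>0$ such that each $u\in E_\mu$ extends holomorphically to $\Omega_\rho$, with
\begin{equation}\label{E:ext}
\|u\|_{L^\infty(\Omega_{\rho R})}\le NR^{-n/2}e^{NR\mu}\|u\|,\ \text{for}\ 0<R\le1.
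\end{equation}
This fixes $\rho$. Taking $R=1/\mu$ and using Cauchy's estimates,
\begin{equation}\label{E:poly}
|u|+\mu^{-1}|\nabla u|\le N\mu^{n/2}\|u\|\ \text{in}\ \Omega_{\rho/(2\mu)},\ \text{for}\ u\in E_\mu.
\end{equation}

The first lemma reduces the problem to the choice of finitely many patches for each frequency.

\begin{lemma}\label{L:1}
Fix $0<\sigma<1$, $0<b<(1-\sigma)d$ and a uniform family. Assume that for each large $\mu$ there is a union $Z_\mu$ of at most $\mu^b$ of its patches with the following property. For every $u\in E_\mu$ with $\|u\|=1$, there is a complex measure $\omega$ on $[-\mu^{-\sigma},\mu^{-\sigma}]$, of total variation at most $e^\mu$, such that $v=\int e^{it\triangle}u\,d\omega(t)$ satisfies
\begin{equation}\label{E:filter}
\|v\|\le1,\qquad\sup_{Z_\mu}|v|\ge e^{-N\log^2\mu}.
\end{equation}
Then, every ball in $\Omega$ contains an analytic $d$-cell for which $C(T)$ is finite for all $T>0$, and $C(T)\le\exp(NT^{-\alpha})$ for $T\le1$, with $\alpha=\frac2\sigma-1$.
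\end{lemma}

\begin{proof}
For each large $\mu\in\{2^i\}$, list the maps defining $Z_\mu$, with repetitions so that there are $\lceil\mu^b\rceil$ of them. Concatenate these lists, and let $\Gamma$ be given by Theorem \ref{T:4}. Apart from the first list, the maps for $\mu$ have indices $(\mu/2)^b\le\nu\le N\mu^b$. For them, $\theta\ge\mu^{\sigma-1}$ when $\mu$ is large.

Let $u$ and $v$ be as in the statement, let $x\in Z_\mu$ satisfy $|v(x)|\ge\frac12\sup_{Z_\mu}|v|$, and let $x'$ be the point given by Theorem \ref{T:4}. As $|x-x'|\le e^{-(\log^3\mu)/N}$, \eqref{E:poly} and \eqref{E:filter} give $|v(x')|\ge e^{-\mu}$. By \eqref{E:ext} we may take $M=e^{N\mu}$, and so $\|v\|_{L^2(\Gamma)}\ge e^{-N\mu^{2-\sigma}}$. With $\tau=\mu^{-\sigma}$, it follows that
\[
\sup_{|t|\le\tau}\|e^{it\triangle}u\|_{L^2(\Gamma)}\ge e^{-N\mu^{2-\sigma}}.
\]
The $L^2(\Gamma)$-valued entire function $U(z)=e^{\tau z\triangle}u|_\Gamma$ has norm at most $e^{N\mu^{2-\sigma}}$ in $|z|<2$. Apply \eqref{E:two} below to its scalar products with unit vectors. We get $N_0\ge1$ such that
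\begin{equation}\label{E:low}
\|u\|\le e^{N_0\mu^{2-\sigma}}\|e^{t\triangle}u\|_{L^2(\Gamma\times(0,\mu^{-\sigma}))},\ \text{for}\ u\in E_\mu.
\end{equation}
Rounding $\mu$ up to a power of $2$ and increasing $N_0$, this holds for all large $\mu$.

Set $R=4N_0(2^\alpha+2)$ and $g(T)=\exp(-N_0(R/T)^\alpha)$. For small $T$, define $\mu$ by $T=R\mu^{-\sigma}$. Then $g(T)=e^{-N_0\mu^{2-\sigma}}$ and $e^{-T\mu^2/4}=g(T/2)g(T)^2$. Write $\varphi=u+u'$, with $u\in E_\mu$ and $u'\perp E_\mu$. By \eqref{E:poly} and Weyl's law, $|e^{t\triangle}u'|\le NT^{-n}e^{-T\mu^2/4}\|\varphi\|$ for $t\ge T/2$. Hence \eqref{E:low}, applied to $e^{T\triangle/2}u$, gives for small $T$
\[
g(T)^2\|e^{T\triangle}\varphi\|^2-g(T/2)^2\|\varphi\|^2\le2\|e^{t\triangle}\varphi\|^2_{L^2(\Gamma\times(0,T))}.
\]
Use this on each interval $(2^{-i}T,2^{1-i}T)$, $i\ge1$, and add. The sum telescopes, and $C(T)\le\sqrt2/g(T/2)$. Finally, $C(T)$ is nonincreasing in $T$.
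\end{proof}

We shall use the local boundedness estimate \cite[Theorems 8.17 and 8.25]{GT}: if $v$ is smooth in $\overline\Omega$ and vanishes on $\partial\Omega$, $x\in\Omega$, $k\ge1$ and $0<r\le1/k$, then
\begin{equation}\label{E:local}
|v(x)|\le Nr^{-n/2}\|v\|_{L^2(B_r(x)\cap\Omega)}+Nr^2\|(\triangle+k^2)v\|_{L^\infty(\Omega)}.
\end{equation}
When $W$ is a space of real functions with orthonormal basis $u_1,\dots,u_m$, we set
\[
K(x,x')=\sum_{i=1}^m u_i(x)u_i(x'),\qquad K(x)=K(x,x)=\max_{v\in W,\,\|v\|=1}v(x)^2 .
\]
Then $\int_\Omega K(x)\,dx=m$ and $\|K(x,\cdot)\|^2=K(x)$.

\begin{lemma}\label{L:2}
Let $1\le s\le k$, and let $\mathcal W_{k,s}$ be the real span of the $e_j$ with $k^2-sk\le\lambda_j\le k^2$. Then, for $v\in\mathcal W_{k,s}$, $x_0\in\Omega$ and $r>0$,
\[
\int_{B_r(x_0)\cap\Omega}v^2\,dx\le Nsr\|v\|^2,\qquad v(x_0)^2\le Nsk^{2d}\|v\|^2.
\]
In particular, $\dim\mathcal W_{k,s}\le Nsk^{2d}$.
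\end{lemma}

\begin{proof}
Let $\|v\|=1$ and $f=\nabla\cdot(\mathbf A\nabla v)+k^2v$, so that $\|f\|\le Nsk$ and $\|\nabla v\|\le Nk$. For a smooth vector field $X$, integration by parts gives
\begin{multline*}
\int_\Omega f\,(2X\cdot\nabla v+v\,\nabla\cdot X)=\int_{\partial\Omega}(X\cdot\mathbf n)\,\mathbf A\nabla v\cdot\nabla v-2\int_\Omega a_{ij}\,\partial_iX_l\,\partial_jv\,\partial_lv\\
+\int_\Omega(X\cdot\nabla a_{ij})\,\partial_iv\,\partial_jv-\int_\Omega v\,\mathbf A\nabla v\cdot\nabla(\nabla\cdot X),
\end{multline*}
with $\mathbf n$ the exterior unit normal. A fixed $X$ with $X\cdot\mathbf n=1$ shows that $\int_{\partial\Omega}|\nabla v|^2\le Nsk^2$.

Let $r\ge1/k$. After an affine change of variables, $x_0=0$ and $\mathbf A(0)=I$. Take $X=\nabla\Phi$, with $\Phi=(r^2+|x|^2)^{1/2}$. Then $|\partial^\beta X|\le N\Phi^{-|\beta|}$ for $|\beta|\le2$, $|\mathbf A-I|\le N\Phi$ and $\Phi\ge1/k$. The left hand side, the boundary term and the third term are therefore $O(sk^2)$, and replacing $\mathbf A$ by $I$ in the other two terms changes them by $O(k^2)$. The last term then becomes $\frac12\int v^2\Delta^2\Phi$, with $\Delta$ the Euclidean Laplacian, and
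\[
\Delta^2\Phi=-(n-1)(n-3)\Phi^{-3}-6(n-3)r^2\Phi^{-5}-15r^4\Phi^{-7}\le0.
\]
As the Hessian of $\Phi$ is at least $r^2\Phi^{-3}I$, we obtain $\int_{B_r\cap\Omega}|\nabla v|^2\le Nsrk^2$. Next, multiply the equation by $\psi^2v$, where $\psi$ is a standard cutoff for $B_r$ in $B_{2r}$. Since $r\ge 1/k$, this gives
\[
k^2\int_\Omega\psi^2v^2\le Nsk+N\int_{B_{2r}\cap\Omega}|\nabla v|^2,
\]
which proves the first bound for $r\ge1/k$.

Let $S$ be the largest $L^\infty$ norm of a unit vector in $\mathcal W_{k,s}$. This space is invariant under $\triangle$, so \eqref{E:local} gives $S\le Nr^{-n/2}(s/k)^{1/2}+Nr^2k^2S$ for $r\le1/k$. Taking $rk$ equal to a small constant proves the second bound. It implies the first one for $r<1/k$, and the bound on the dimension follows by integrating $K(x)$.
\end{proof}

For subspaces of dimension much less than $k^{2d}$, the bound $K(x)\le Nk^{2d}$ can be improved on average, away from $\partial\Omega$. We need the case $p=4$ of \cite[Theorem 2]{FS}:

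{\it Let $(\mathcal M,g)$ be a smooth compact Riemannian manifold without boundary, of dimension $n\ge3$, and let $\Pi_l$ be the spectral projection of $\sqrt{-\Delta_g}$ for $[l,l+1)$. If $f_1,\dots,f_m$ are orthonormal and lie in the range of $\Pi_l$, then}
\begin{equation}\label{E:FS}
\Big\|\sum_{i=1}^m|f_i|^2\Big\|_{L^2(\mathcal M)}\le N(1+l)^{\frac{n-2}2}m^{\frac n{2(n-1)}}.
\end{equation}

\begin{lemma}\label{L:3}
Let $W\subset\mathcal W_{k,1}$ be a subspace of dimension $m$, and $0<h\le1$. Then,
\[
\int_{\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)\ge h\}}K(x)^2\,dx\le Nh^{-8n}k^{2d-1}m^{1+\frac1{2d}}.
\]
\end{lemma}

\begin{proof}
Extend $g=\mathbf A^{-1}$ to a smooth metric on a torus $\mathcal M$ containing $\overline\Omega$. Take $\chi\in C_0^\infty(\Omega)$ equal to $1$ on the region of integration, with $|\partial^\beta\chi|\le N_\beta h^{-|\beta|}$, and set $Q=\triangle+k^2$. If $P$ is a differential operator of order $i$, then $(\Delta_g+k^2)P=PQ+P'$, where $P'=\Delta_gP-P\triangle$ has order at most $i+1$. By induction,
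\[
(\Delta_g+k^2)^n(\chi v)=\sum_{i=0}^nP_iQ^{n-i}v,
\]
where $P_i$ has order at most $i$ and coefficients bounded by $Nh^{-2n}$. The operator $Q$ maps $\mathcal W_{k,1}$ into itself with norm at most $k$, and $\|v\|_{H^i(\Omega)}\le Nk^i\|v\|$ there, by elliptic regularity. So the sum has norm at most $Nh^{-2n}k^n\|v\|$. Since $|t^2-k^2|\ge k|t-k|$ for $t\ge0$,
\[
\|\Pi_l(\chi v)\|_{L^2(\mathcal M)}\le b_l\|v\|\ \text{for}\ v\in W,\qquad b_l=Nh^{-2n}(1+|l-k|)^{-n}.
\]
The function $K_l=\sum_i|\Pi_l(\chi u_i)|^2$ does not depend on the orthonormal basis of $W$. We may choose the basis so that the $\Pi_l(\chi u_i)$ are orthogonal, and then $\|K_l\|_{L^2}$ is at most $b_l^2$ times the right hand side of \eqref{E:FS}. By Minkowski's inequality,
\[
\|\chi K^{1/2}\|_{L^4}\le \sum_{l\ge0}\|K_l\|_{L^2}^{1/2}\le Nh^{-2n}k^{\frac{n-2}4}m^{\frac n{4(n-1)}}.
\]
Raise this to the fourth power.
\end{proof}

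From now on $w=\mu^{19/20}$. Given $0<\e<1$, a set of indices $\mathcal J$ is \emph{admissible} when it is the union of two intervals of integers, it has at most $\mu^{2d-\e}$ elements, and the $\lambda_j$, $j\in\mathcal J$, lie in a subinterval of $[1,\mu^2]$ of length at most $w$.

\begin{lemma}\label{L:4}
Given $0<\e<1$, there are $0<\beta<1$ and a uniform family such that, for each large $\mu$, some union $Z_\mu$ of at most $\mu^{d-\beta}$ of its patches satisfies
\[
\|v\|\le e^{N\log^2\mu}\sup_{Z_\mu}|v|,
\]
for all admissible $\mathcal J$ and all $v$ in the span of $\{e_j:j\in\mathcal J\}$.
\end{lemma}

\begin{proof}
It suffices to consider real $v$.

\emph{Random patches.} Choose finitely many analytic diffeomorphisms $\Psi$ from a neighborhood of $[-2n,2n]^n$ into $\Rn\cap\Omega_{\rho/2}$, such that the sets $\Psi((-1,1)^n)$ cover $\overline\Omega$. We require that each $\Psi$ either takes its values in $\Omega$, or is a boundary chart, which means that $\Psi(z)\in\Omega$ exactly when $z_n>0$. Let $a\in\R^{d+1}$ and the $(d+1)\times d$ matrix $\mathbf B$ have independent entries, uniformly distributed in $[-n,n]$ and $[-1,1]$ respectively. Put $S_h(z)=(z_1,\dots,z_{n-1},hz_n)$. The maps
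\[
D(y)=\Psi(S_h(y,a+\mathbf By)),\qquad y\in[-2,2]^d,
\]
for all the values of $\Psi$, $a$, $\mathbf B$ and $0<h\le1$, form our uniform family.

Let $\mathfrak m_h$ be the image of the measure $(2n)^{d+1}h\,dy$ on $[-1,1]^d$ under $y\mapsto S_h(y,a+\mathbf By)$. For $y\in[-1,1]^d$, the density of $a+\mathbf By$ equals $(2n)^{-d-1}$ on $[-1,1]^{d+1}$. For $y\ne y'$, the pair $(a+\mathbf By,a+\mathbf By')$ has density at most $N|y-y'|^{-d-1}$, and $|\mathbf B(y-y')|\le N|y-y'|$. Therefore $\E\,\mathfrak m_h=dz$ on $S_h([-1,1]^n)$, and
\begin{equation}\label{E:pair}
\E\,(\mathfrak m_h\otimes\mathfrak m_h)\le N|z-z'|^{-d-1}\,\mathbf 1_{\{|z_n-z_n'|\le Nh|z-z'|\}}\,dz\,dz'.
\end{equation}

Now fix $h$ by $h^{8n+1}=\mu^{-\e/(2d)}$. In an interior chart, restrict $\mathfrak m_1$ to $[-1,1]^n$. In a boundary chart, take two pieces: $\mathfrak m_1$ restricted to $[-1,1]^{n-1}\times[h,1]$, and the \emph{layer piece}, which is $\mathfrak m_h$ restricted to $[-1,1]^{n-1}\times(0,h)$. Let $\mathfrak m$ be the sum of the images of all the pieces under their charts. This random measure is carried by at most $N$ patches, its mass is at most $N$, and $\E\,\mathfrak m\ge c\,dx$ in $\Omega$, with $c>0$ independent of $\mu$.

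\emph{A second moment.} Let $W$ be any subspace, of dimension $m$, of the real span associated to an admissible set. Let $G$ be the symmetric operator on $W$ with quadratic form $\int v^2\,d\mathfrak m$. Then $\E\,G\ge cI$, and we claim that its Hilbert--Schmidt norm satisfies
\begin{equation}\label{E:HS}
\E\|G\|_{HS}^2\le N\mu^{d-2\beta}m,
\end{equation}
for some $\beta=\beta(n,\e)\in(0,\frac12)$. Let $k^2$ be the larger of $w$ and the top eigenvalue of the admissible set, and $s=\max(1,w/k)$. Then $1\le s\le k\le\mu$, $W\subset\mathcal W_{k,s}$ and $sk^{2d}\le\mu^{2d}$.

We may treat the pieces of $\mathfrak m$ separately. For one piece, $\|G\|_{HS}^2$ is the integral of $K(\Psi(z),\Psi(z'))^2$ against the product of the piece with itself. Use \eqref{E:pair} and split the integral at $|z-z'|=r$. By Lemma \ref{L:2} applied to $K(x,\cdot)$, the region $R\le|z-z'|\le2R$ contributes at most $NR^{-d-1}sRm$. So the part $|z-z'|\ge r$ is at most $Nsr^{-d}m$. In the part $|z-z'|<r$ we use $K(x,x')^2\le K(x)K(x')$ and $\int_{|z|<r}|z|^{-d-1}dz\le Nr^d$.

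If $k\le w$, Lemma \ref{L:2} bounds this part by $Nsk^{2d}r^dm$. With $r=1/k$, the total is at most $Nwk^{d-1}m\le N\mu^{d-1/20}m$.

If $k>w$, then $s=1$. For a layer piece, the angular restriction in \eqref{E:pair} gains a factor $h$, and the part $|z-z'|<r$ is at most $Nh\mu^{2d}r^dm$. The other pieces lie at distance at least $h/N$ from $\partial\Omega$. For them, $2K(x)K(x')\le K(x)^2+K(x')^2$, Lemma \ref{L:3} and $m\le\mu^{2d-\e}$ give the same bound:
\[
Nr^dh^{-8n}\mu^{2d-1}\mu^{1-\frac\e{2d}}m=Nh\mu^{2d}r^dm.
\]
With $r^d=\mu^{-d}h^{-1/2}$, the total is at most $Nh^{1/2}\mu^dm$. This proves \eqref{E:HS}.

\emph{Iteration.} Call a \emph{round} a set of $p$ independent copies of $\mathfrak m$, and let $\overline G$ be the average of the corresponding operators. Let $W'\subset W$ be spanned by the eigenvectors of $\overline G$ with eigenvalue less than $c/2$. Each unit vector $v\in W'$ has $\langle(\E\,G-\overline G)v,v\rangle\ge c/2$, so
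\[
\E\dim W'\le4c^{-2}\,\E\|\overline G-\E\,G\|^2_{HS}\le Np^{-1}\mu^{d-2\beta}m\le m/2,
\]
when $p$ is a large constant multiple of $\mu^{d-2\beta}$. Starting from the span $W_0$ of an admissible set, define $W_{i+1}=W_i'$, with a new independent round at each step. After $q$ rounds, the probability that $W_q\neq0$ is at most $2^{-q}\mu^{2d}$. There are at most $N\mu^{4n}$ admissible sets. Hence, for some $q\le N\log\mu$, there is an outcome in which $W_q=0$ for all of them. Let $Z_\mu$ be the union of the patches drawn. Their number is at most $Npq\le\mu^{d-\beta}$.

Write $v\in W_i$ as $v'+v''$, with $v'\in W_{i+1}$ and $v''\perp W_{i+1}$. Then
\[
\|v''\|^2\le\tfrac2c\langle\overline Gv,v\rangle\le N\sup_{Z_\mu}v^2,
\]
and Lemma \ref{L:2} gives $\sup_{Z_\mu}|v'|\le N\mu^d\sup_{Z_\mu}|v|$. After $q$ steps we find $\|v\|\le(N\mu^d)^q\sup_{Z_\mu}|v|$ for $v\in W_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
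We may assume $\e\le\frac1{100}$. Take $\beta$ and $Z_\mu$ from Lemma \ref{L:4}, $0<\sigma<\min(\frac\beta d,\frac1{100})$ and $\tau=\mu^{-\sigma}$. We verify the hypothesis of Lemma \ref{L:1}, with $b=d-\beta$. Throughout, $\mu$ is large and only indices with $\lambda_j\le\mu^2$ are considered.

Let $u=\sum a_je_j\in E_\mu$, $\|u\|=1$. Choose $j_0$ with $|a_{j_0}|\ge\mu^{-n}$, and let $I$ be the interval of length $w$ centered at $\lambda_*=\lambda_{j_0}$. Set $\ell=\lfloor\tau w/6\rfloor\ge\mu^{0.93}$ and
\[
\psi(\lambda)=\left(\frac{\sin(\tau(\lambda-\lambda_*)/\ell)}{\tau(\lambda-\lambda_*)/\ell}\right)^\ell.
\]
Then $\psi(\lambda_*)=1$, and $|\psi|\le3^{-\ell}$ in $\R\setminus I$. By Lemma \ref{L:2}, $I$ contains at most $N\mu^{2d}$ of the $\lambda_j$. This is too many for Lemma \ref{L:4}, and we multiply $\psi$ by a polynomial which selects a small proportion of them.

Divide the eigenvalues in $I$ into $J\le N\mu^\e$ consecutive groups of $m=\lfloor\mu^{2d-\e}/4\rfloor$ elements, and a last group with fewer. Let $\Lambda=\mu^{2/5}$. Since $m>N\mu^{2d-2\e}$, \eqref{E:H} shows that each full group has diameter at least $e^{-\Lambda}$. The midpoint $c_i$ of the largest gap in the $i$-th group is thus at distance at least $e^{-2\Lambda}$ from the spectrum. Each component of $I\setminus\{c_1,\dots,c_J\}$ contains at most $2m$ eigenvalues.

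For $L\in\R^J$ and $\lambda_j\in I$ with $a_j\psi(\lambda_j)\neq0$, set
\[
F_j(L)=\log|a_j\psi(\lambda_j)|+\sum_{i=1}^JL_i\log|\lambda_j-c_i|,\qquad F=\max_jF_j.
\]
The function $F$ is convex, and $2\Lambda$-Lipschitz in each variable. Let $H=\lceil\log^4\mu\rceil$, $q=100H$ and $R=1+\lceil400J\Lambda\rceil$, and let $\mathbf e_i$ be the coordinate vectors. The second differences
\[
\delta_i(L)=F(L+q\mathbf e_i)+F(L-q\mathbf e_i)-2F(L)
\]
are nonnegative. The sum of $\delta_i$ over $L_i=q,2q,\dots,Rq$ telescopes, and is at most $4\Lambda q$. So the average of $\sum_i\delta_i$ over $\{q,2q,\dots,Rq\}^J$ is at most $4J\Lambda q/R\le H$. Fix a point $L$ of this grid with $\delta_i(L)\le H$ for all $i$.

Call $j$ \emph{dominant} when $F_j(L)\ge F(L)-H$. If $j$ and $j'$ are dominant, the inequalities $F(L+q\mathbf e_i)\ge F_j(L+q\mathbf e_i)$ and $F(L-q\mathbf e_i)\ge F_{j'}(L-q\mathbf e_i)$ give
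\begin{equation}\label{E:ratio}
\log|\lambda_j-c_i|-\log|\lambda_{j'}-c_i|\le3H/q=0.03,\ \text{for all}\ i.
\end{equation}
We claim that the dominant indices lie in an admissible set $\mathcal J$. This is clear when $J=0$. Otherwise, fix a dominant $j$, and let $c_i$ be the nearest to $\lambda_j$ of the points $c_1,\dots,c_J$, at distance $r$. By \eqref{E:ratio}, every dominant eigenvalue is at distance at least $0.96r$ from all these points, and at most $1.04r$ from $c_i$. Two dominant eigenvalues on the same side of $c_i$ then differ by at most $0.08r$, and none of the points separates them. So the dominant eigenvalues occupy at most two components of $I\setminus\{c_1,\dots,c_J\}$. These contain at most $4m\le\mu^{2d-\e}$ eigenvalues, which proves the claim.

Define
\[
\phi(\lambda)=e^{-F(L)}\psi(\lambda)\prod_{i=1}^J(\lambda-c_i)^{L_i},\qquad v=\mu^{-n}\sum_j\phi(\lambda_j)a_je_j.
\]
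The polynomial factor has degree $P\le JRq\le\mu^{0.43}$, and
\[
F(L)\ge F_{j_0}(L)\ge-n\log\mu-2\Lambda P\ge-\mu^{0.84}.
\]
For $\lambda_j\notin I$, this gives $|\phi(\lambda_j)|\le e^{\mu^{0.84}}3^{-\ell}\mu^{2P}\le e^{-H}$. Hence, the largest of the numbers $|\phi(\lambda_j)a_j|$ equals $1$, and those with $j\notin\mathcal J$ are at most $e^{-H}$. In particular $\|v\|\le1$. Applying Lemma \ref{L:4} to the part of $v$ with indices in $\mathcal J$, and \eqref{E:poly} to the rest,
\[
\sup_{Z_\mu}|v|\ge\mu^{-n}e^{-N\log^2\mu}-Ne^{-H}.
\]
This implies \eqref{E:filter}.

Finally, $\phi$ is entire of exponential type $\tau$. For real $t$,
\[
|\phi(\lambda_*+t)|\le e^{\mu^{0.84}}(|t|+w)^P\min(1,w/|t|)^\ell,
\]
and since $\ell\ge P+2$, $\|\phi\|_{L^1(\R)}\le4w(2w)^Pe^{\mu^{0.84}}\le e^\mu$. By the Paley--Wiener theorem, $\mu^{-n}\phi(\lambda)=\int_{-\tau}^\tau e^{-it\lambda}\,d\omega(t)$, where $\omega$ has total variation at most $e^\mu$. Thus $v=\int e^{it\triangle}u\,d\omega(t)$, and Lemma \ref{L:1} applies.
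\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
Here $\triangle$ and $\lambda_j$ refer to $V_\xi$, and $\lambda_j^0$ to $V$. We have $|\lambda_j-\lambda_j^0|\le N$, and may assume that all these eigenvalues are at least $1$. Set $\Lambda_j=(\lambda_j^0)^{1/5}$ and $s_j=e^{-\Lambda_j/2}$.

Let $S_j(U)$ be the sum of the first $j$ eigenvalues for the potential $U$. By Ky Fan's principle, it is the minimum of the trace of the quadratic form of the operator over the $j$-dimensional subspaces of $H^1_0(\Omega)$. So $t\mapsto S_j(U+t\phi_\eta)$ is concave and $2j$-Lipschitz. For such a function $S$, the quantity $2S(t)-S(t+s)-S(t-s)$ is nonnegative, and its integral over $t\in\R$ is at most $4js^2$. Integrating first in $\xi_\eta$, we see that
\[
Y_{j,\eta}=s_j^{-1}\left[2S_j(V_\xi)-S_j(V_\xi+s_j\phi_\eta)-S_j(V_\xi-s_j\phi_\eta)\right]\ge0
\]
has $\E\,Y_{j,\eta}\le2j\delta^{-1}e^{|\eta|}s_j$. As $\Lambda_j$ grows like a power of $j$, Markov's inequality and the Borel--Cantelli lemma show that, almost surely,
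\[
Y_{j,\eta}\le e^{-\Lambda_j/4},\ \text{for all large}\ j\ \text{and all}\ |\eta|\le\Lambda_j/8.
\]

Fix such a $\xi$, and let $\lambda$ be large. Let $\lambda_j,\dots,\lambda_{j+m-1}$ be the eigenvalues in $[\lambda,\lambda+e^{-\lambda^{1/5}}]$, with $m\ge1$, and let $W$ be the real span of their eigenfunctions. The interval has length at most $2e^{-\Lambda_j}$. Given unit vectors $v,v'\in W$, test $S_j(V_\xi+s_j\phi_\eta)$ on the span of $e_1,\dots,e_{j-1},v$, and $S_j(V_\xi-s_j\phi_\eta)$ on that of $e_1,\dots,e_{j-1},v'$. Adding the two inequalities gives
\begin{equation}\label{E:same}
\int_\Omega\phi_\eta\,(v^2-v'^2)\,dx\le Y_{j,\eta}+4e^{-\Lambda_j}/s_j\le2e^{-\Lambda_j/4},\ \text{for}\ |\eta|\le\Lambda_j/8,
\end{equation}
and $v$ and $v'$ can be interchanged.

Let $k=\sqrt{\lambda_j}$, $q=\lfloor\Lambda_j/(8n)\rfloor$ and
\[
\psi(x)=\prod_{i=1}^n\left(\frac{\sin(qx_i/2)}{q\sin(x_i/2)}\right)^2.
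\]
The Fourier coefficients of $\psi$ are nonnegative, add up to $1$, and vanish for $|\eta|>\Lambda_j/8$. Also $\psi\ge\frac12$ in $B_{1/k}(0)$, and $\int_\Omega\psi(x-y)\,dx\le Nq^{-n}$ for all $y$. By \eqref{E:poly}, $|(\triangle+k^2)v|\le Nk^{n/2}e^{-\Lambda_j}$. So \eqref{E:local} with $r=1/k$, followed by \eqref{E:same} with $v'=e_j$, gives
\[
v(x)^2\le Nk^n\left(\int_\Omega\psi(x-y)e_j(y)^2\,dy+e^{-\Lambda_j/4}\right).
\]
The right hand side does not depend on $v$, and so it bounds $K(x)$. Integrating over $\Omega$,
\[
m\le Nk^n\left(q^{-n}+e^{-\Lambda_j/4}\right)\le N\lambda^{3n/10},
\]
and $\frac{3n}{10}\le d-\frac1{10}$ when $n=2d+1\ge3$.
\end{proof}

\section{Proof of Theorem \ref{T:3}}\label{S:3}
We keep the conventions of section \ref{S:2}. In the cube, the eigenfunctions are products of sines, and \eqref{E:ext} holds for every fixed $\rho$. Lemma \ref{L:1} only uses \eqref{E:ext}, Weyl's law and Theorem \ref{T:4}, so it is also valid there.

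\begin{proof}[Proof of (i) and (ii)]
Let $\Gamma=\gamma([1,2]^p)$ be an analytic cell of dimension $p\ge0$. For $u\in E_\mu$ with $\|u\|=1$, set $F(y,t)=(e^{tT\triangle}u)(\gamma(y))$. By \eqref{E:ext}, there is $0<r\le1$, independent of $u$, $\mu$ and $T$, such that $F$ is holomorphic and bounded by $M=e^{N\mu+T\mu^2}$ in every polydisc of radius $r$ centered in $[1,2]^p\times[0,1]$. Cover this set with finitely many of the concentric polydiscs of radius $r/2$.

The vanishing at their centers of all the derivatives of $F$ of order less than $L$ amounts to at most $NL^{p+1}$ linear conditions on $u$. For large $\mu$, we can therefore meet them with $L\ge\mu^{n/(p+1)}/N$. The Schwarz lemma then gives $|F|\le2^{-L}M$ on $[1,2]^p\times[0,1]$. As $\|e^{T\triangle}u\|\ge e^{-T\mu^2}$, \eqref{E:obs} implies
\begin{equation}\label{E:lower}
\log\left(\sqrt T\,C(T)\right)\ge\mu^{\frac n{p+1}}/N-N\mu-2T\mu^2.
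\end{equation}
When $p<d$, we have $\frac n{p+1}>2$, and (i) follows by letting $\mu\to+\infty$. When $p=d$, we have $\frac n{p+1}=2-\frac1{d+1}>1$, and the choice $\mu=(4NT)^{-d-1}$ gives (ii).
\end{proof}

\begin{remark}\label{R:count}
The proof of \eqref{E:lower} does not use the parity of $n$. It shows that $C(T)=+\infty$ for small $T$ whenever $n\ge2p+2$. The same count without the time variable shows that the best constant in $\|u\|\le C\|u\|_{L^2(\Gamma)}$, $u\in E_\mu$, is at least $\exp(\mu^{n/d}/N)$ for a $d$-cell and large $\mu$. As $n/d>2$, the cells in Theorem \ref{T:1} satisfy no fixed-time spectral inequality that the dissipation could absorb.
\end{remark}

\begin{proof}[Proof of (iii)]
Apply the same argument to $u\circ\gamma$, with $u$ in the span of the eigenfunctions of the cluster. There are at most $NL^d$ conditions, so we may take $L\ge\lambda/N$. This gives $u$ with $\|u\|=1$ and $|u|\le e^{-\lambda/N}$ on $\Gamma$. By \eqref{E:poly}, $|e^{t\triangle}u-e^{-t\lambda}u|\le N\lambda^{n/4}e^{-c\lambda}$ for $0\le t\le1$. Thus \eqref{E:obs} requires $e^{-T(\lambda+1)}\le C(T)e^{-\lambda/N}$ for arbitrarily large $\lambda$, and $C(T)=+\infty$ when $T<1/N$.

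For the example, map a hemisphere of $S^n$ onto a ball in $\Rn$, by sending the point with geodesic polar coordinates $(\vartheta,\varpi)$ to $(n\int_0^\vartheta\sin^{n-1}t\,dt)^{1/n}\,\varpi$. This analytic diffeomorphism preserves volume. It therefore transforms the Laplace--Beltrami operator into an operator $\nabla\cdot(\mathbf A\nabla\,\cdot\,)$ with $\mathbf A$ analytic in the closed ball. The Dirichlet eigenfunctions are the spherical harmonics which are odd across the equator. The eigenvalue $l(l+n-1)$ has multiplicity $\binom{l+n-2}{n-1}$, which is comparable to $l^{2d}$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $\sigma=\frac2{\alpha+1}<\frac1{d+1}$ and $\tau=\mu^{-\sigma}$. Choose $\kappa>0$ so small that $b=d-1+\sigma+2\kappa<(1-\sigma)d$. Let $\Delta'$ be the Dirichlet Laplacian in $\Omega'=(0,\pi)^{d+1}$, with eigenvalues $\lambda_j'$ and the usual uniformly bounded orthonormal eigenfunctions $e_j'$. Let $E'_\mu$ be the span of those with $\lambda_j'\le\mu^2$. For $x\in\Omega'$, consider the nonnegative form on $E'_\mu$,
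\[
G_x(v)=\frac1\tau\int_{-\tau}^\tau\left(1-\frac{|t|}\tau\right)|e^{it\Delta'}v(x)|^2\,dt.
\]
When $x$ is uniformly distributed in $\Omega'$, its mean is $\pi^{-d-1}\|v\|^2_{L^2(\Omega')}$. Its entries in the basis $\{e_j'\}$ are bounded by $N(1+\tau|\lambda_j'-\lambda_l'|)^{-2}$. The $\lambda_j'$ are integers, and by the divisor bound for sums of two squares, their multiplicities are at most $N\mu^{d-1+\kappa}$. By Schur's test, $G_x$ has norm at most $R=N\mu^{b-\kappa}$.

We recall the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}: {\it the average of $p$ independent nonnegative $q\times q$ matrices, with mean $cI$ and norm at most $R$, is at least $\frac c2I$ with probability at least $1-qe^{-cp/(8R)}$.} Here $q\le N\mu^{d+1}$. So for large $\mu$ and $p=\lfloor\mu^b\rfloor$, there are $x_1,\dots,x_p\in\Omega'$ with
\[
\frac1p\sum_{i=1}^pG_{x_i}(v)\ge\tfrac12\pi^{-d-1}\|v\|_{L^2(\Omega')}^2,\ \text{for}\ v\in E'_\mu.
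\]
The sets $(0,\pi)^d\times\{x_i\}$ are patches of a uniform family of affine maps, with $\rho=4n$. Let $Z_\mu$ be their union. Given $u\in E_\mu$ with $\|u\|=1$, expand it in sines in the first $d$ variables, apply the last inequality to each coefficient, and add. We find $|t|\le\tau$ with $\sup_{Z_\mu}|e^{it\triangle}u|\ge1/N$. Lemma \ref{L:1} applies, with $\omega$ the Dirac mass at $t$.
\end{proof}

\section{Proof of Theorem \ref{T:4}}\label{S:4}
We start with two consequences of the two-constants theorem. A function on a unit cube of $\R^d$, bounded by $N$ together with its gradient, satisfies $\|F\|_{L^\infty}\le N\|F\|_{L^2}^{2/(d+2)}$. Hence, if $F$ is holomorphic and $|F|\le1$ in the disc $|z|<2$,
\begin{equation}\label{E:two}
\sup_{|z|\le1}|F(z)|\le N\|F\|_{L^2(0,1)}^{1/N}.
\end{equation}
In the next lemma $\Hh=\{z\in\C:\operatorname{Re}z>0\}$. It is important that the exponent is linear in $\delta$ for every $d$.

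\begin{lemma}\label{L:5}
Let $F$ be holomorphic with $|F|\le1$ in $\Hh^d$. If $|z_i|\le2$ and $\operatorname{Re}z_i\ge\delta>0$ for all $i$, then $|F(z)|\le N\|F\|_{L^2([1,2]^d)}^{\delta/N}$, with $N=N(d)$.
\end{lemma}

\begin{proof}
The variables $\zeta_i=\frac{z_i-1}{z_i+1}$ identify $\Hh^d$ with the unit polydisc. The interpolation inequality above and the two-constants theorem, in one variable at a time, give $|F|\le N\|F\|_{L^2([1,2]^d)}^{1/N}$ where $\max_i|\zeta_i|\le\frac12$. At the given point, $1-|\zeta_i|^2=4\operatorname{Re}z_i/|z_i+1|^2\ge4\delta/9$. If it lies outside the smaller polydisc, apply Hadamard's three-circle theorem, with radii $\frac12$ and $1$, on the disc $t\mapsto t\zeta/\max_i|\zeta_i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:4}]
We build a holomorphic map $\gamma:\Hh^d\to\Omega_\rho$ which is close to a flat embedding on $[1,2]^d$, and which passes very near each $D_\nu([-1,1]^d)$ at points close to the boundary of $\Hh^d$. We may assume that the given ball is centered at $0$.

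\emph{Homotopies.} For $0\le t\le\frac12$, join $0$ to $D_\nu(0)$ by a path in $\Rn\cap\Omega_{\rho/2}$, with speed bounded independently of $\nu$. For $\frac12\le t\le1$, continue with $D_\nu((2t-1)y)$. Replace this function of $(t,y)$ by its Bernstein polynomial in $t$, of a large degree independent of $\nu$, and call the result $H_\nu(t,y)$. It is real at real points, and
\[
H_\nu(0,y)=0,\qquad H_\nu(1,y)=D_\nu(y).
\]
Since the family is uniform, there is $r>0$ such that every $H_\nu$ is holomorphic in the complex $r$-neighborhood $\mathcal U$ of $[0,1]\times[-2,2]^d$, maps it into $\Omega_{3\rho/4}$, and has gradient bounded by $N$ there.

\emph{Holomorphic cutoffs.} For $0<\kappa\le\frac12$ and $s\in\Hh$, set
\[
\Theta(s)=c\int_{\kappa\log s}^{\kappa\log s+\infty}e^{-\cosh t}\,dt,\qquad c^{-1}=\int_\R e^{-\cosh t}\,dt,
\]
integrating along a horizontal ray. The function $\Theta$ is holomorphic, and it decreases from $1$ to $0$ on $(0,+\infty)$. Because $\operatorname{Re}\cosh t\ge\cosh(\operatorname{Re}t)/\sqrt2$ for $|\operatorname{Im}t|\le\frac\pi4$,
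\begin{equation}\label{E:Theta}
\begin{gathered}
|\Theta(s)-\Theta(|s|)|\le2c\kappa,\\
|\Theta(s)|\le Ne^{-|s|^\kappa/4},\qquad|1-\Theta(s)|\le Ne^{-|s|^{-\kappa}/4}.
\end{gathered}
\end{equation}

Choose disjoint open cubes $Q_\nu\subset[1,2]^d$, with centers $b^\nu$ and half-sides
\[
\ell_\nu\ge\nu^{-1/d}\log^{-2}(\nu+2)/N.
\]
To do so, place cubes of side $(i+2)^{-2}$, $i\ge0$, along the diagonal, divide the $i$-th one into $2^{(i+1)d}$ equal cubes, and use these for $2^{id}\le\nu<2^{(i+1)d}$. The sets
\[
U_\nu=\{z\in\Hh^d:(|\operatorname{Im}z_1|,\dots,|\operatorname{Im}z_d|)\in Q_\nu\}
\]
are then disjoint.

The function $w_j^\nu(z)=\frac12\left(z_j+(b_j^\nu)^2/z_j\right)$ maps $\Hh^d$ into $\Hh$. It is real at real points, equals $\operatorname{Re}z_j$ when $|z_j|=b_j^\nu$, and satisfies $|w_j^\nu(z)|\ge\frac12\min_\pm|z_j\pm ib_j^\nu|$. With $\Lambda_\nu=(A\log^3(\nu+2))^{1/\kappa}$, define
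\[
\chi_\nu=\prod_{j=1}^d\Theta(\Lambda_\nu w_j^\nu/\ell_\nu),\qquad Y_\nu=\left(4\Theta(\Lambda_\nu^2w_j^\nu/\ell_\nu)-2\right)_{j=1}^d.
\]
By \eqref{E:Theta}, we can fix $\kappa$ so small that $(\chi_\nu,Y_\nu)\in\mathcal U$ and $|1-\chi_\nu|\le2$ in all of $\Hh^d$, for all $\nu$ and $A$. Let $\e_\nu=\delta e^{-2\log^3(\nu+2)}$, where $\delta>0$ will be chosen below. When $A$ is large in terms of $\delta$, the following two facts hold.
\begin{enumerate}
\item[(a)] $|\chi_\nu|\le\e_\nu$ outside $U_\nu$.
\item[(b)] For each $y\in[-1,1]^d$ there is $z\in U_\nu$ with $Y_\nu(z)=y$, $|1-\chi_\nu(z)|\le\e_\nu$, $|z_j|\le2$ and $\operatorname{Re}z_j\ge\ell_\nu\Lambda_\nu^{-2}/N$ for all $j$.
\end{enumerate}
Indeed, outside $U_\nu$ we have $|w_j^\nu|\ge\ell_\nu/2$ for some $j$, and (a) follows from \eqref{E:Theta}. For (b), write $y_j=4\Theta(s_j)-2$, with $1/N\le s_j\le N$. Take $z_j$ with $|z_j|=b_j^\nu$ and $\operatorname{Re}z_j=s_j\ell_\nu\Lambda_\nu^{-2}<\ell_\nu$. Then $z\in U_\nu$, $Y_\nu(z)=y$ and $\chi_\nu(z)=\prod_j\Theta(s_j/\Lambda_\nu)$, and we use \eqref{E:Theta} again.

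\emph{The map.} Fix $0<\eta\le\rho/40$ such that $B_{3\eta}(0)$ lies in the given ball, and set
\begin{align*}
\gamma_0(z)&=\frac\eta{\sqrt d}\left(\frac{z_1-1}{z_1+1},\dots,\frac{z_d-1}{z_d+1},0,\dots,0\right),\\
\gamma_\nu&=(1-\chi_\nu)\gamma_{\nu-1}+H_\nu(\chi_\nu,Y_\nu),\qquad\nu\ge1.
\end{align*}
By (a) and $H_\nu(0,\cdot)=0$,
\begin{equation}\label{E:step}
|\gamma_\nu-\gamma_{\nu-1}|\le\e_\nu(|\gamma_{\nu-1}|+N),\ \text{outside}\ U_\nu,
\end{equation}
with $N$ independent of $\delta$. A point $z\in\Hh^d$ belongs to at most one $U_\nu$. If $\delta$ is small, \eqref{E:step} shows that before this step, or at all steps if there is none, the iterates at $z$ have modulus at most $2\eta$. At the exceptional step, $\gamma_\nu(z)$ lies within $4\eta$ of $\Omega_{3\rho/4}$. The later steps move it by at most $N\sum_{\nu'>\nu}\e_{\nu'}\le\eta$. So all the $\gamma_\nu$ take values in $\Omega_{7\rho/8}$, and they converge pointwise. Their limit $\gamma:\Hh^d\to\Omega_\rho$ is holomorphic, and real at real points.

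The region where $|\operatorname{Im}z_j|<1$ for all $j$ meets no $U_\nu$, and there $|\gamma-\gamma_0|\le N\delta$. By Cauchy's estimates, for small $\delta$, $\gamma$ embeds a real neighborhood of $[1,2]^d$ into $B_{3\eta}(0)$. Fix such a $\delta$, then fix $A$, and set $\Gamma=\gamma([1,2]^d)$.

Given $x=D_\nu(y)$, with $y\in[-1,1]^d$, take $z$ as in (b) and $x'=\gamma(z)$. Then $|\gamma_\nu(z)-x|\le N\e_\nu$, and by \eqref{E:step},
\[
|x'-x|\le N\sum_{\nu'\ge\nu}\e_{\nu'}\le e^{-\log^3\nu},
\]
provided $\delta$ was chosen small enough. For $\nu\ge3$ and a large $N$, (b) gives $\operatorname{Re}z_j\ge\nu^{-1/d}(\log\nu)^{-N}$. Theorem \ref{T:4} now follows from Lemma \ref{L:5} applied to $F=(f\circ\gamma)/M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AE} J. Apraiz, L. Escauriaza, \emph{Null-control and measurable sets}, ESAIM Control Optim. Calc. Var. \textbf{19} (2013), 239--254; arXiv:1107.4132.
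\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, \emph{Observability inequalities and measurable sets}, J. Eur. Math. Soc. \textbf{16} (2014), 2433--2475.
\bibitem{Br} A. Brudnyi, \emph{On local behavior of holomorphic functions along complex submanifolds of $\C^N$}, Invent. Math. \textbf{173} (2008), 315--363.
\bibitem{BM} N. Burq, I. Moyano, \emph{Propagation of smallness and control for heat equations}, J. Eur. Math. Soc. \textbf{25} (2023), 1349--1377.
\bibitem{CZ} C. Castro, E. Zuazua, \emph{Unique continuation and control for the heat equation from an oscillating lower dimensional manifold}, SIAM J. Control Optim. \textbf{43} (2005), 1400--1434.
\bibitem{CP} D. Coman, E. A. Poletsky, \emph{Transcendence measures and algebraic growth of entire functions}, Invent. Math. \textbf{170} (2007), 103--145.
\bibitem{Do} S. Dolecki, \emph{Observability for the one-dimensional heat equation}, Studia Math. \textbf{48} (1973), 291--305.
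\bibitem{FW} F. Forstneri\v c, J. Winkelmann, \emph{Holomorphic discs with dense images}, Math. Res. Lett. \textbf{12} (2005), 265--268.
\bibitem{FS} R. L. Frank, J. Sabin, \emph{Spectral cluster bounds for orthonormal systems and oscillatory integral operators in Schatten spaces}, Adv. Math. \textbf{317} (2017), 157--192.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GL} J. Galkowski, M. L\'eautaud, \emph{Control from an interior hypersurface}, Trans. Amer. Math. Soc. \textbf{373} (2020), 3177--3233.
\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GLMO} A. W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, \emph{On the dimension of observable sets for the heat equation}, arXiv:2407.20954.
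\bibitem{Guo} J. Guo, \emph{A note on the Weyl formula for balls in $\R^d$}, Proc. Amer. Math. Soc. \textbf{149} (2021), 1663--1675; arXiv:1910.01371.
\bibitem{HWW} S. Huang, G. Wang, M. Wang, \emph{Observability inequality, log-type Hausdorff content and heat equations}, arXiv:2411.11573.
\bibitem{LR} G. Lebeau, L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations \textbf{20} (1995), 335--356.
\bibitem{Mi} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B \textbf{14} (2010), 1465--1485.
\bibitem{MN} C. B. Morrey, L. Nirenberg, \emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. \textbf{10} (1957), 271--290.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani, V. V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica \textbf{7} (1987), 105--113.
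\bibitem{PV} B. Perthame, L. Vega, \emph{Morrey--Campanato estimates for Helmholtz equations}, J. Funct. Anal. \textbf{164} (1999), 340--355.
\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.
\bibitem{Ve} S. Vessella, \emph{A continuous dependence result in the analytic continuation problem}, Forum Math. \textbf{11} (1999), 695--703.
\bibitem{Xie} S. Xie, \emph{Observability inequalities for heat equations with critical log-type Hausdorff content}, arXiv:2612.09649.
\end{thebibliography}
\end{document}
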